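# On the Level of Optimism at Which the Hurwicz Model Becomes Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hurwicz model gives weight $\lambda$ to the best-case and weight $1-\lambda$ to the worst-case expected loss over an ambiguity set. It is convex at $\lambda=0$. At $\lambda=1$ it is Distributionally Favorable Optimization (DFO), which is NP-hard. We ask whether it inherits the difficulty of DFO as soon as $\lambda>1/2$. For mixed-integer convex programming representability it always does. At a fixed accuracy it does so as well: over any ambiguity set, a black-box Hurwicz algorithm with $m$ queries reduces DFO at accuracy $\varepsilon$ to $m^{O(\ln(1/\varepsilon))}$ convex programs, and the order of this exponent is optimal. For tractability, however, the answer is negative. For every rational $\lambda^*\in(1/2,1]$, we construct one ambiguity set on three scenarios whose Hurwicz model is solvable in polynomial time for $\lambda<\lambda^*$ and NP-hard for $\lambda\ge\lambda^*$. In particular, any positive weight on the worst case can make an NP-hard DFO problem tractable, even though the resulting objective has no mixed-integer convex formulation.

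## 1 Introduction

We consider the Hurwicz model on a finite support $\{\xi^1,\dots,\xi^N\}$,

$$
\min_{x\in\mathcal X}\Big\{\lambda\min_{p\in\mathcal P}\sum_{i\in[N]}p_iQ_i(x)+(1-\lambda)\max_{p\in\mathcal P}\sum_{i\in[N]}p_iQ_i(x)\Big\}. \tag{1}
$$

Here $Q_i(x)=Q(x,\xi^i)$ is the loss in scenario $i$, the ambiguity set $\mathcal P$ is a nonempty compact convex set of probability vectors, and $\lambda\in[0,1]$ is the level of optimism. The case $\lambda=0$ is Distributionally Robust Optimization (DRO), and the case $\lambda=1$ is DFO.

Let $h(v)=\max_{p\in\mathcal P}p^\top v$. The objective of (1) is $H_\lambda(Q(x))$, where

$$
H_\lambda(v)=(1-\lambda)h(v)-\lambda h(-v).
$$

This function is nondecreasing, and $H_\lambda(v+te)=H_\lambda(v)+t$ for all real $t$.

Jiang and Xie [6] studied when DFO is tractable and when it is mixed-integer convex programming representable (MICP-R). They used the Hurwicz model as a bridge between DRO and DFO. This raises the question of where along the bridge the difficulty of DFO appears.

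Two identities point to $\lambda=1/2$. If $\mathcal P$ is symmetric about a point $p^0$, then

$$
H_\lambda(v)=2\lambda\,{p^0}^\top v+(1-2\lambda)h(v), \tag{2}
$$

so (1) is convex for $\lambda\le1/2$ and contains DFO as a summand for $\lambda>1/2$. For an arbitrary $\mathcal P$,

$$
H_\lambda(v)+H_\lambda(-v)=(1-2\lambda)\big(h(v)+h(-v)\big). \tag{3}
$$

Thus, for $\lambda>1/2$, the worst-case term cannot cancel a nonconvexity of the best-case term both at $v$ and at $-v$. We therefore ask:

> Over an arbitrary ambiguity set, is the Hurwicz model as difficult as DFO once optimism carries the larger weight?

We work under the following assumption.

**Assumption 1.** The set $\mathcal X$ is a rational polytope, or a convex body with a separation oracle and known inner and outer radii. Each $Q_i$ is convex and satisfies $|Q_i|\le R$ on $\mathcal X$ for a known $R$. An oracle returns the values and subgradients of all $Q_i$ at a given point.

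### 1.1 Relevant Literature

The criterion goes back to Hurwicz (see [1]). The closest work is [6]. For finite support, it shows that polyhedral ambiguity sets give MICP-R problems and that a Euclidean ball need not. It also observes that its formulations extend to the Hurwicz model. Its hardness results concern $\lambda=1$ and rest partly on norm maximization over polytopes (see [7, 9]). Goerigk et al. [5] studied the complexity of the Hurwicz model for ambiguity sets given by belief functions. Nakharutai and Troffaes [12] gave algorithms for finitely many decisions. We know of no earlier comparison of (1) with DFO that holds for all ambiguity sets, and of no earlier set whose tractability threshold exceeds $1/2$ while DFO is hard.

Several of our tools are borrowed.

- The parity argument for integer variables is the midpoint lemma of Lubin, Vielma, and Zadik [8]. Xu, Wei, and Yu [17] recently characterized the compact MICP-R sets.
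- Our query bounds use indistinguishable instances, in the manner of Nemirovski and Yudin [13].
- Our ambiguity sets are inspired by the recursive point sets without long cups or caps of Erdős and Szekeres [4].
- Encoding Boolean variables in the digits of one concave variable is an idea of Pardalos and Vavasis [14] and Matsui [10].

### 1.2 Contributions

We show that the answer depends on the notion of difficulty. Representability is always inherited from DFO. Query complexity is inherited up to an exponent logarithmic in the accuracy, and we determine the order of that exponent. Tractability is not inherited at any level below one. Table 1 lists the results, where $\rho=(1-\lambda)/\lambda$. All lower bounds are unconditional, apart from the NP-hardness statement.

**Table 1.** Summary of the results.

| Ambiguity set | Optimism | Result | Reference |
|---|---|---|---|
| Arbitrary | $\lambda>1/2$ | MICP-R if and only if $\mathcal P$ is a polytope | Theorem 1 |
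| Arbitrary | $1/2<\lambda<1$ | $m$ queries for (1) give $m^{O(\lceil\ln(4/\varepsilon)/\ln(1/\rho)\rceil)}$ convex programs for DFO | Theorem 2 |
| Semialgebraic, not a polytope | $\lambda>1/2$ | Not tractable in the query model | Proposition 1 |
| Nested, $2b+2$ scenarios, depth $D$ | Any given $\lambda\in(1/2,1)$ | $O(b^2D)$ convex programs for (1), but $\Omega(b^D)$ queries for DFO | Theorem 3 |
| Nested, three scenarios | All $\lambda$ | Tractable below $\lambda^*$, NP-hard from $\lambda^*$ on | Theorem 4 |

**Organization.** Section 2 fixes the notions of difficulty. Section 3 proves the results that hold for general ambiguity sets. Section 4 constructs nested ambiguity sets and gives an algorithm for them. Section 5 derives the separations, and Section 6 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, $e$ for the all-ones vector, and $\|\cdot\|$ for the $L_\infty$ norm. Lipschitz constants refer to this norm. For $p\in\mathcal P$, let

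$$
\operatorname{gap}(p,v)=p^\top v-\min_{p'\in\mathcal P}{p'}^\top v .
$$

## 2 Tractability, Query Complexity, and the MICP-R Notion

**Definition 1** (Tractability, as in [2, 6]). Model (1) is *tractable* if an $\varepsilon$-optimal solution can be found in time polynomial in the size of the instance and $\ln(1/\varepsilon)$.

Convex programs under Assumption 1 are tractable by the ellipsoid method [2].

**Definition 2** (Query complexity). A randomized algorithm solves (1) *with $m$ queries and accuracy $\eta$* if the following holds on every instance in which $\mathcal X\subseteq[-1,1]^N$ is a polytope and $R=2$. The algorithm calls the loss oracle at $m$ points, and with probability at least $2/3$ the last point is $\eta$-optimal. It knows $\mathcal P$, $\lambda$, and $\mathcal X$, and all other computation is free.

**Definition 3** (MICP-R, [8]). An *MICP formulation with $\ell$ integer variables* of a set $\mathcal S$ is a closed convex set $\mathcal M$ such that $s\in\mathcal S$ if and only if $(s,y,z)\in\mathcal M$ for some real vector $y$ and some $z\in\mathbb Z^\ell$. A function is MICP-R if its epigraph has such a formulation.

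Raising $\lambda$ never makes the model easier. For $0<\lambda'<\lambda$, we have

$$
(\lambda/\lambda')H_{\lambda'}=H_\lambda+(\lambda/\lambda'-1)h,
$$

and the last term is convex and can be added to every scenario loss. It is therefore meaningful to speak of a threshold in $\lambda$.

## 3 What the Hurwicz Model Inherits from DFO

### 3.1 Representability

Above $1/2$, the worst-case term can save at most half of the integer variables.

**Theorem 1.** *Let $\lambda>1/2$. The restriction of $H_\lambda$ to $[-1,1]^N$ is MICP-R if and only if $\mathcal P$ is a polytope. If $\mathcal P$ has $V$ extreme points, the least number of integer variables lies between $\frac12\log_2V$ and $\lceil\log_2V\rceil$.*

*Proof.* Suppose that the epigraph has a formulation with $\ell$ integer variables. For each exposed point $p$ of $\mathcal P$, choose $v^p\in[-1,1]^N$ whose unique maximizer over $\mathcal P$ is $p$. Choose integer vectors that represent $(v^p,H_\lambda(v^p))$ and $(-v^p,H_\lambda(-v^p))$, and color $p$ by their residues modulo 2. There are at most $4^\ell$ colors.

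Suppose that $p\ne p'$ have the same color, and put $\bar v=(v^p+v^{p'})/2$. The midpoints of the corresponding lifted points are integer feasible, so

$$
H_\lambda(\pm\bar v)\le\tfrac12\big(H_\lambda(\pm v^p)+H_\lambda(\pm v^{p'})\big)
$$

for both signs. By (3) and $\lambda>1/2$, the value of $h(v)+h(-v)$ at $\bar v$ is at least its average at $v^p$ and $v^{p'}$. This is impossible, because $h(-v)$ is convex and $v^p,v^{p'}$ have no common maximizer.

Hence $\mathcal P$ has at most $4^\ell$ exposed points. Exposed points are dense among extreme points [15, Theorem 18.6], so $\mathcal P$ is a polytope and $V\le4^\ell$.

Conversely, $H_\lambda$ is the minimum of the $V$ convex functions $\lambda p^\top v+(1-\lambda)h(v)$, where $p$ is extreme. Label their epigraphs over $[-1,1]^N$ by distinct binary vectors of length $\lceil\log_2V\rceil$. The convex hull of the labeled epigraphs is a compact set plus a ray, and it is a formulation (compare [8, 17]). $\square$

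### 3.2 A Reduction from DFO

We next run a Hurwicz algorithm on an instance that cancels the best-case term, and observe which distributions its queries reveal. Let $p(x)$ be the lexicographically smallest minimizer of $p^\top x$ over $\mathcal P$. For $q\in\mathcal P$, the *test instance of $q$* has $\mathcal X=[-1,1]^N$ and

$$
Q_i(x)=x_i-\lambda\min_{p\in\mathcal P}p^\top x-(1-\lambda)q^\top x. \tag{4}
$$

Its oracle computes subgradients from $p(x)$, and we say that a query at $x$ *reveals* $p(x)$.

**Lemma 1.** *Let $\lambda\in(0,1]$, and consider an algorithm that solves (1) with accuracy $\eta>0$. Fix $q\in\mathcal P$ and $v\in[-1,1]^N$. With probability at least $2/3$, its run on the test instance of $q$ reveals a distribution $p$ with*

$$
\operatorname{gap}(p,v)<\vartheta:=\rho\operatorname{gap}(q,-v)+2\eta/\lambda .
$$

*Proof.* The objective of the test instance is $(1-\lambda)\operatorname{gap}(q,-x)$, which is nonnegative. Let $\mathcal P'=\{p\in\mathcal P:\operatorname{gap}(p,v)\ge\vartheta\}$. If this set is empty, there is nothing to prove.

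Otherwise, form a second instance by replacing $\mathcal P$ with $\mathcal P'$ in the losses (4) only. Wherever $p(x)\in\mathcal P'$, the two instances have the same losses, and we let their oracles give the same answer.

The objective of the second instance at $v$ is at most

$$
-\lambda\vartheta+(1-\lambda)\operatorname{gap}(q,-v)=-2\eta .
$$

A successful run on it thus ends at a point with negative objective, where necessarily $p(x)\notin\mathcal P'$. With the same random bits, the runs on the two instances coincide up to the first query with $p(x)\notin\mathcal P'$. Hence the run on the test instance also makes such a query with probability at least $2/3$. $\square$

The condition $\lambda>1/2$ says exactly that $\rho<1$, so Lemma 1 can be iterated as a contraction.

**Theorem 2.** *Let $\lambda\in(1/2,1)$ and $\varepsilon\in(0,1)$, and put $j=\lceil\ln(4/\varepsilon)/\ln(1/\rho)\rceil$. Suppose that an algorithm solves (1) over $\mathcal P$ with $m$ queries and accuracy $\eta=(2\lambda-1)\varepsilon/4$. Then $j$ runs of it on test instances produce a random $\hat p\in\mathcal P$ such that*

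$$
\Pr\{\operatorname{gap}(\hat p,v)\le\varepsilon\}\ge\Big(\frac{2}{3m}\Big)^{j}\qquad\text{for every }v\in[-1,1]^N. \tag{5}
$$

*Consequently, every DFO instance over $\mathcal P$ with $R=1$ is solved to accuracy $\varepsilon$, with probability at least $2/3$, by $\lceil2(3m/2)^j\rceil$ convex programs of the form $\min_{x\in\mathcal X}\hat p^\top Q(x)$.*

*Proof.* Start from any $q^0\in\mathcal P$. Given $q^k$, run the algorithm on its test instance, and let $q^{k+1}$ be the distribution revealed by a uniformly chosen query. Define $\varepsilon_0=2$ and $\varepsilon_{k+1}=\rho\varepsilon_k+2\eta/\lambda$.

We claim that, for every $v\in[-1,1]^N$, we have $\operatorname{gap}(q^k,v)\le\varepsilon_k$ with probability at least $(2/(3m))^k$. This is clear for $k=0$. For the induction step, apply the claim to $-v$, and then apply Lemma 1 conditionally on $q^k$. Since

$$
\varepsilon_j\le2\rho^j+\frac{2\eta}{2\lambda-1}\le\varepsilon,
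$$

the choice $\hat p=q^j$ satisfies (5).

Now let $x^*$ solve the DFO instance, and take $v=Q(x^*)$. Among the stated number of independent samples, some $\hat p$ has $\operatorname{gap}(\hat p,v)\le\varepsilon$ with probability at least $1-\exp(-2)$. Its convex program has value at most the DFO optimum plus $\varepsilon$. Every sampled objective majorizes the DFO objective, so the program with the smallest value supplies an $\varepsilon$-optimal solution. $\square$

For fixed $\lambda>1/2$, a polynomial black-box algorithm for (1) therefore yields a polynomial approximation scheme for DFO. Read in the other direction, the theorem gives exponential lower bounds.

**Corollary 1.** *Fix $\lambda\in(1/2,1)$, $\theta\in(0,1]$, and $\Lambda\ge1$. Suppose that $\mathcal P$ contains every probability vector with $\|Np-e\|\le\theta$, and that $\|p\|_2^2\le\Lambda/N$ on $\mathcal P$. Then accuracy $(2\lambda-1)\theta/16$ requires $2^{\Omega(N)}$ queries.*

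*Proof.* Draw $v$ uniformly from $\{-1,1\}^N$, and let $a=e^\top v/N$. Moving mass $\theta/N$ from positive to negative coordinates in pairs gives

$$
\min_{p\in\mathcal P}p^\top v\le a-\theta(1-|a|).
$$

If $|a|\le\theta/8$, the right side is at most $-3\theta/4$. In that case $\operatorname{gap}(p,v)\le\theta/4$ forces $p^\top v\le-\theta/2$.

By Hoeffding's inequality, each fixed $p\in\mathcal P$ thus has $\operatorname{gap}(p,v)\le\theta/4$ with probability at most $3\exp(-\theta^2N/(128\Lambda))$. Now average (5) over $v$ with $\varepsilon=\theta/4$, and note that $j$ does not depend on $N$. $\square$

The set $\{p:\|Np-e\|\le\theta,\ e^\top p=1\}$ satisfies these hypotheses and is symmetric. By (2), the level $1/2$ in Theorems 1 and 2 and in Corollary 1 cannot be lowered.

Tameness of the ambiguity set also forces the threshold to be at most $1/2$.

**Proposition 1.** *If $\mathcal P$ is semialgebraic but not a polytope, and $\lambda>1/2$, then accuracy $\eta$ requires $\Omega(\eta^{-1/2})$ queries as $\eta\to0$.*

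*Proof.* By smooth cell decomposition [16], both $h(v)$ and $h(-v)$ are twice continuously differentiable on a dense open set with finitely many components. If the Hessian of $h$ vanished there, then $h$ would be a maximum of finitely many linear functions, and $\mathcal P$ would be a polytope. So $h$ has a positive second derivative at some such point $v$ in some direction.

By (3), $H_\lambda$ is strongly concave on a short segment through $v$ or through $-v$. Scale this segment into $[-1/2,1/2]^N$, call it $\mathcal X$, and parametrize it by $[0,1]$. Then $-H_\lambda''\ge2c$ on it for some $c\in(0,1/2]$.

Let $\phi$ interpolate $-H_\lambda$ linearly at $M+1$ equally spaced nodes, and set $Q_i(x)=x_i+\phi(x)$. The objective $H_\lambda+\phi$ is nonnegative. Lowering $\phi$ by $c/M^2$ at one interior node preserves convexity and makes the optimal value at most $-c/M^2$. It changes the oracle only on the two adjacent closed cells.

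If $\eta<c/M^2$, the coupling argument of Lemma 1 shows that each of these $M-1$ regions is queried with probability at least $2/3$. Each point lies in at most three of them, so $m\ge2(M-1)/9$. $\square$

## 4 Nested Ambiguity Sets

Theorem 2 loses a factor of order $m$ each time the error shrinks by $\rho$. We now build sets for which this loss is real. Their nonconvexities form a tree of small clusters. DFO has to search the whole tree. In the Hurwicz model, a convex kink between any two sibling clusters allows us to discard one of them.

### 4.1 Construction

Fix integers $d\ge1$ and $b\ge2$, a depth $D$, and centers $c_1,\dots,c_b\in[-1,1]^d$. For each level $0\le k<D$, fix numbers with $0<100\delta_k\le\mu_k\le1$. Also fix 1-Lipschitz affine functions $g^\sigma_{kj}$ on $\mathbb R^d$, for $\sigma\in\{+,-\}$ and $j\in[b]$, such that

$$
|g^\sigma_{kj}(0)|\le1,\qquad g^\sigma_{kj}(c_j)\ge g^\sigma_{ki}(c_j)+\mu_k\quad\text{for }i\ne j. \tag{6}
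$$

Put $g_k^\sigma=\max_jg^\sigma_{kj}$, $r_k=\prod_{i<k}\delta_i$, and $C(u)=8\|u\|-16$. Starting from $F_D^\sigma=C$, define

$$
F_k^\sigma(u)=\max\Big\{C(u),\ \max_{j\in[b]}\Big[g^\sigma_{kj}(u)+\delta_k^2F_{k+1}^\sigma\Big(\frac{u-c_j}{\delta_k}\Big)\Big]\Big\}. \tag{7}
$$

*Cluster $j$* of level $k$ is the ball $\|u-c_j\|\le3\delta_k$. By (6), $g^\sigma_{kj}$ is the only function that attains $g_k^\sigma$ on the larger ball $\|u-c_j\|<\mu_k/2$. In particular, the clusters of a level are disjoint.

**Lemma 2.**

*(i) Each $F_k^\sigma$ is convex, 8-Lipschitz, and at least $C$. It equals $C$ for $\|u\|\ge3$ and has values in $[-16,8]$ for $\|u\|\le3$.*

*(ii) For $k<D$ and $\|u\|\le3/2$, the term $C(u)$ in (7) is inactive, and $|F_k^\sigma(u)-g_k^\sigma(u)|\le33\delta_k$.*

*(iii) If in addition $g^\sigma_{kj}(u)\ge g^\sigma_{ki}(u)+66\delta_k$ for all $i\ne j$, then the $j$th bracket attains the maximum in (7). This holds throughout cluster $j$.*

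*Proof.* We use downward induction on $k$. Part (i) for $k+1$ gives $|F_{k+1}^\sigma(u)|\le8\|u\|+16$. Hence the second term of each bracket has absolute value at most

$$
8\delta_k(\|u\|+1)+16\delta_k^2,
$$

which is at most $33\delta_k$ for $\|u\|\le3$.

For $\|u\|\ge3$, each bracket is at most $1.1(\|u\|+1)\le C(u)$. Each bracket is convex and $(1+8\delta_k)$-Lipschitz. Since $F_k^\sigma=8$ on the boundary of the ball of radius 3, convexity completes the proof of (i).

For $\|u\|\le3/2$, each bracket exceeds $-3$, whereas $C(u)\le-4$. This proves (ii) and the first claim of (iii). On cluster $j$, we have $g^\sigma_{kj}-g^\sigma_{ki}\ge\mu_k-6\delta_k\ge94\delta_k$, which proves the second claim. $\square$

We also allow $D=\infty$. A uniform change of size $t$ in $F_{k+1}^\sigma$ changes $F_k^\sigma$ by at most $\delta_k^2t$. The finite-depth functions therefore converge uniformly, and the limits satisfy (7) and Lemma 2. Truncating at depth $D'$ changes $F_0^\sigma$ by at most $24r_{D'}^2$.

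For a word $J=(j_0,\dots,j_{k-1})$ over $[b]$, let $c_J=\sum_{i<k}r_ic_{j_i}$. Repeated use of Lemma 2(iii) gives affine functions $\ell_J^\sigma$ with

$$
F_0^\sigma(c_J+r_ku)=\ell_J^\sigma(u)+r_k^2F_k^\sigma(u)\qquad\text{for }\|u\|\le3. \tag{8}
$$

We now place $F_0^+$ and $F_0^-$ on opposite sides of one convex set. Let

$$
\mathcal Y^\sigma=\{(y,z)\in\mathbb R^d\times\mathbb R_+:\ y^\top u+z\le F_0^\sigma(u)+16\ \text{ for all }u\},
$$

and let $\mathcal Y=\operatorname{conv}(\mathcal Y^+\cup-\mathcal Y^-)$. Points of $\mathcal Y^\sigma$ satisfy $\|y\|_1\le8$ and $z\le24$. The function $F_0^\sigma+16$ is 8-Lipschitz and at least $8\|u\|$, so all its tangent planes belong to $\mathcal Y^\sigma$. Moreover, $-y^\top u-z\le8\|u\|$ on $\mathcal Y^\sigma$. The support function $\psi$ of $\mathcal Y$ therefore satisfies

$$
\psi\big(\sigma t(u,1)\big)=t\big(F_0^\sigma(u)+16\big)\qquad\text{for }t\ge0. \tag{9}
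$$

In particular, $\psi(a,s)\ge8\|a\|$, with equality when $\|a\|\ge3|s|$.

With $N=d+2$ and $\tau=1/(32N)$, the *nested ambiguity set* is

$$
\mathcal P=\{e/N+\tau(y,z,-e^\top y-z):(y,z)\in\mathcal Y\}.
$$

It consists of probability vectors, and it is a polytope when $D$ is finite. Its support function is

$$
h(v)=e^\top v/N+\tau\,\psi(v_1-v_N,\dots,v_{N-1}-v_N). \tag{10}
$$

**Lemma 3.** *Let $1\le K\le D$ be finite. For each word $J$ of length $K$, put $v^J=-\frac12(c_J,1,0)\in[-1,1]^N$. No $p\in\mathcal P$ satisfies $\operatorname{gap}(p,v^J)\le2\tau r_K^2$ for two different words.*

*Proof.* Suppose that two words first differ at level $k$. In the coordinates (8) of their common prefix, they give points $u,u'$ in different clusters $i,j$. By (6),

$$
g_k^+\Big(\frac{c_i+c_j}2\Big)\le\frac{g_k^+(c_i)+g_k^+(c_j)}2-\frac{\mu_k}2 .
$$

Lemma 2 gives $F_k^+((u+u')/2)\le g_k^+((c_i+c_j)/2)+36\delta_k$. It also gives $F_k^+(u)\ge g_k^+(c_i)-4\delta_k$, and likewise for $u'$. So $F_k^+$ at the midpoint lies below its average at $u,u'$ by at least $\mu_k/2-40\delta_k\ge10\delta_k$.

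By (8)–(10), the corresponding deficit of $h$ between $-v^J$ and $-v^{J'}$ is at least $5\tau r_k^2\delta_k>2\tau r_K^2$. A distribution with both gaps at most $2\tau r_K^2$ would bound this deficit by $2\tau r_K^2$. $\square$

### 4.2 A Descent Algorithm

Given $\lambda$, define

$$
G_k^\sigma=(1-\lambda)F_k^\sigma-\lambda F_k^{-\sigma},\qquad \Gamma_k^\sigma=(1-\lambda)g_k^\sigma-\lambda g_k^{-\sigma}.
$$

**Definition 4.** Level $k$ is *good* for $\lambda$ if, for every $\sigma$ and all $i\ne j$, there is a point $\bar c=(1-\theta)c_i+\theta c_j$ with $\theta\in(0,1)$ at which two of the functions $g^\sigma_{kl}$ attain $g_k^\sigma$ and

$$
\Gamma_k^\sigma(\bar c)\le(1-\theta)\Gamma_k^\sigma(c_i)+\theta\,\Gamma_k^\sigma(c_j)-40\delta_k. \tag{11}
$$

**Proposition 2.** *Suppose that $D$ is finite and all levels $k\ge k_0$ are good for $\lambda$. Then a $2\eta$-optimal solution of (1) is obtained by solving $O(db^{k_0+1}D)$ convex programs to accuracy $\eta$. For rational data, each program is tractable.*

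*Proof.* The proof has four steps.

**Step I: reformulation.** For $w\in\mathbb R^{N-1}$, put $w_N=0$ and

$$
\Phi(x,w)=\max_{i\in[N]}\{Q_i(x)-w_i\}+H_\lambda(w,0).
$$

Monotonicity of $H_\lambda$ gives $H_\lambda(Q(x))\le\Phi(x,w)$, with equality for $w_i=Q_i(x)-Q_N(x)$. It thus suffices to minimize $\Phi$ over $\mathcal X\times B$, where $B=[-2R,2R]^{N-1}$. By (10), the only nonconvex term of $\Phi$ is $-\tau\lambda\psi(-w)$.

A *node* is a pair $(\sigma,J)$, where $J$ is a word of length $k\le D$. Its *domain* consists of all $(x,w)\in\mathcal X\times B$ with

$$
w=\sigma t(c_J+r_ku,1),\qquad t\ge0,\quad\|u\|\le3 .
$$

This is a convex set. By (8) and (9), on this set

$$
\Phi(x,w)=\phi(x,w)+\tau r_k^2\,t\,G_k^\sigma(u) \tag{12}
$$

for a convex function $\phi$ that depends on the node. For $k<D$, the children of the node correspond to the $b$ clusters of level $k$. Call a point of the domain *outer* if $t=0$, if $k=D$, or if $u$ lies in no cluster of level $k$.

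**Step II: the algorithm.** Write $w=(a,s)$. First replace $\psi(-w)$ by each of its $2d$ linear minorants $\pm8a_i$. Minimize the resulting convex majorants of $\Phi$ over $\mathcal X\times B$, and record the solutions. One of these majorants equals $\Phi$ at each point with $\|a\|\ge3|s|$. All other points lie in the domains of the two roots $(\pm,\emptyset)$.

Visit both roots. At a visited node of level $k$, do the following.

(a) Substitute $C$ for $F_{k+1}^{-\sigma}$ in (7); if $k=D$, use $C$ itself. This gives a minorant of $F_k^{-\sigma}$ that is a maximum of at most $2d(b+1)$ affine functions and is exact outside the clusters. Substitute each of these affine functions for $F_k^{-\sigma}$ in (12). Each result majorizes $\Phi$ and is convex, since $tF_k^\sigma(u)$ is a perspective function of $w$. Minimize each over the domain and record the solution.

(b) If $k<D$ and $k<k_0$, visit all children. If $k_0\le k<D$, minimize

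$$
\underline\Phi=\phi+\tau r_k^2\,t\,\big(\Gamma_k^\sigma(u)-16\delta_k^2\big)
$$

over the domain of each child. Visit only a child whose computed point has the smallest value of $\underline\Phi$.

On a cluster, $\Gamma_k^\sigma$ is affine and $G_k^\sigma\ge\Gamma_k^\sigma-16\delta_k^2$ by Lemma 2. So $\underline\Phi$ is a convex minorant of $\Phi$ on the domain of each child. At the end, return the recorded point with the smallest value of $\Phi$.

**Step III: correctness.** Let $(x^*,w^*)$ minimize $\Phi$ over the domain of a visited node, with value $\Phi^*$. We show by downward induction on $k$ that some recorded point has value at most $\Phi^*+2\eta$.

At every outer point, one of the majorants in (a) equals $\Phi$. It therefore suffices to exhibit an outer point of value at most $\Phi^*+\eta$. If $(x^*,w^*)$ is outer, we are done. If it belongs to a visited child, the induction hypothesis applies.

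In the remaining case, $t^*>0$, the point $u^*$ lies in cluster $i$, and step (b) selected a child $j\ne i$. The point $(x',w')$ computed for that child satisfies

$$
\underline\Phi(x',w')\le\underline\Phi(x^*,w^*)+\eta\le\Phi^*+\eta .
$$

If $t'=0$, this point is outer and $\Phi=\underline\Phi$ there, so we are done.

Suppose that $t'>0$. Take $\theta$ and $\bar c$ from Definition 4, and put $u''=(1-\theta)u^*+\theta u'$. Then $\|u''-\bar c\|\le3\delta_k$. Because of the tie at $\bar c$, that point is at distance at least $\mu_k/2\ge50\delta_k$ from every center. So $u''$ lies in no cluster. Lemma 2(ii), inequality (11), and the 1-Lipschitz continuity of $\Gamma_k^\sigma$ give

$$
G_k^\sigma(u'')\le\Gamma_k^\sigma(\bar c)+36\delta_k\le(1-\theta)\Gamma_k^\sigma(u^*)+\theta\,\Gamma_k^\sigma(u')-\delta_k. \tag{13}
$$

Choose $\omega\in(0,1)$ so that $t''=(1-\omega)t^*+\omega t'$ satisfies $\omega t'=\theta t''$. The point

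$$
(x'',w'')=(1-\omega)(x^*,w^*)+\omega(x',w')
$$

lies in the domain and has coordinates $(t'',u'')$, so it is outer. Multiply (13) by $\tau r_k^2t''$, and use $\delta_k\ge16\delta_k^2$ and the convexity of $\phi$. We obtain

$$
\Phi(x'',w'')\le(1-\omega)\underline\Phi(x^*,w^*)+\omega\,\underline\Phi(x',w')\le\Phi^*+\eta .
$$

This completes the induction. Applying the claim to the two roots, together with the initial $2d$ programs, proves the accuracy bound.

**Step IV: running time.** At most $2b^{k_0}(D+1)$ nodes are visited, and each needs $O(db)$ programs. Every domain is the product of $\mathcal X$ with an explicit polytope of polynomial encoding length. To evaluate $F_k^\sigma$ and a subgradient, we follow (7) into at most one cluster per level, because $F_{k+1}^\sigma$ equals $C$ in all other brackets. The ellipsoid method therefore applies. $\square$

## 5 Separating the Hurwicz Model from DFO

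### 5.1 Optimality of the Exponent in Theorem 2

**Theorem 3.** *Let $\lambda\in(1/2,1)$ be rational, and let $b\ge2$ and $D\ge1$ be integers. Put $N=2b+2$ and $\delta=(1-\lambda)^2/320$. There is a polyhedral ambiguity set on $N$ scenarios such that:*

*(i) the Hurwicz model (1) is solved to any accuracy by $O(b^2D)$ tractable convex programs;*

*(ii) DFO with accuracy $\eta=\delta^{2D}/(32N)$ requires at least $\frac23b^D$ queries.*

*Proof.* Take $d=2b$, and write $u=(u^+,u^-)\in\mathbb R^b\times\mathbb R^b$. At every level, let $\mu_k=\mu=(1-\lambda)/2$, $\delta_k=\delta$, and $g^\sigma_{kj}(u)=u_j^\sigma$. Define

$$
c_j^+=(0,\dots,0,1,1-\mu,\dots,1-\mu),\qquad c_j^-=(1-\mu,\dots,1-\mu,1,0,\dots,0),
$$

with the entry 1 in position $j$. Then $100\delta\le\mu$, condition (6) holds, and $\Gamma_k^\sigma(c_j)=1-2\lambda$.

For $i<j$, take $\theta=\mu/(1+\mu)$ and $\bar c=(1-\theta)c_i+\theta c_j$. Entries $i$ and $j$ of $\bar c^+$ both equal $1-\theta$, and the other entries are at most $1-\mu\le1-\theta$. Entry $i$ of $\bar c^-$ equals $1-\mu\theta$. Consequently,

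$$
\Gamma_k^+(\bar c)\le1-2\lambda-\theta(1-\lambda-\lambda\mu)\le1-2\lambda-\frac{(1-\lambda)^2}8=1-2\lambda-40\delta .
$$

The same point serves the ordered pair $(j,i)$. Reversing the order of the indices exchanges the two blocks and handles $\sigma=-$. All levels are thus good, and Proposition 2 with $k_0=0$ gives (i).

For (ii), apply Lemma 1 at optimism level one, where $\rho=0$. For each of the $b^D$ words $J$ of length $D$, the run on one fixed test instance reveals a distribution with $\operatorname{gap}(p,v^J)<2\eta=2\tau r_D^2$ with probability at least $2/3$. By Lemma 3, each query serves at most one word. Taking expectations gives (ii). $\square$

Fix $\lambda\in[2/3,1)$, take $D=b$, and let $b\to\infty$. The Hurwicz model then needs only $m=b^{O(1)}$ queries at the accuracies in question. DFO needs

$$
m^{\Omega(\ln(1/\eta)/\ln(1/\rho))}
$$

queries, with an absolute constant in the exponent. Hence the exponent in Theorem 2 has the right order in both the accuracy and the level of optimism. Taking $D=\lceil\log_2b\rceil$ instead makes $1/\eta$ polynomial in $N$. This shows that a tractable Hurwicz model does not even imply a fully polynomial black-box approximation scheme for DFO.

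### 5.2 An Arbitrary Threshold with Three Scenarios

We now let the depth be infinite, so that one fixed ambiguity set serves all instances and all levels of optimism.

**Theorem 4.** *For every rational $\lambda^*\in(1/2,1]$, there is an ambiguity set $\mathcal P$ on three scenarios with the following properties.*

*(i) For rational $\lambda<\lambda^*$, model (1) is tractable. The running time is also polynomial in $1/(\lambda^*-\lambda)$.*

*(ii) For rational $\lambda\ge\lambda^*$, finding an $\varepsilon$-optimal solution of (1) is NP-hard, with $\varepsilon$ given in binary. This holds even when $\mathcal X$ is a polytope and the losses are affine.*

*(iii) For no $\lambda>1/2$ is $H_\lambda$ MICP-R on $[-1,1]^3$.*

*Proof.* Take $d=1$, $b=2$, $D=\infty$, and centers $c_1=-1$, $c_2=1$. Put

$$
\mu_k=(2\lambda^*-1)2^{-k},\qquad\kappa_k=2\lambda^*-1-\mu_k,\qquad\delta_k=\mu_k^3/200,
$$

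and $g^\sigma_{kj}(u)=c_j(u+\sigma\kappa_k)$. Since $\kappa_k\ge0$ and $1-\kappa_k\ge\mu_k$, condition (6) holds. We have $g_k^\sigma(u)=|u+\sigma\kappa_k|$ and $\Gamma_k^-(u)=\Gamma_k^+(-u)$.

Write $\gamma=1-2\lambda$. The chord of $\Gamma_k^+$ over $[-1,1]$ is $\gamma+\kappa_ku$. The difference

$$
E_k(u)=\Gamma_k^+(u)-\gamma-\kappa_ku
$$

vanishes at $\pm1$, is piecewise affine with breakpoints $\pm\kappa_k$, and satisfies

$$
E_k(\pm\kappa_k)=(1-\kappa_k)(2\lambda-1\pm\kappa_k). \tag{14}
$$

The sign of $E_k(-\kappa_k)$ separates the tractable case from the hard one.

**Part (i).** If $\mu_k\le\lambda^*-\lambda$, then (14) gives $E_k(-\kappa_k)\le-\mu_k^2\le-40\delta_k$. Level $k$ is then good, with $\bar c=-\sigma\kappa_k$. The first level $k_0$ with $\mu_{k_0}\le\lambda^*-\lambda$ satisfies $2^{k_0}\le2/(\lambda^*-\lambda)$.

By (9) and (10), truncating at depth $D'$ changes the objective by at most $48\tau Rr_{D'}^2$. This is at most $\varepsilon/4$ for some $D'=O(\ln(2+R/\varepsilon))$. The truncated data have encoding length polynomial in $D'$. Proposition 2 with $\eta=\varepsilon/4$ completes this part.

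**Part (ii).** We reduce from 3-SAT. Consider a formula with $K$ variables and three literals per clause. Let $\mathcal X$ be the polytope in the variables $(z,u,\pi)$ defined by $u_K=0$ and, for $0\le k<K$,

$$
-1\le z_k\le1,\qquad u_k=z_k+\delta_ku_{k+1},
$$

$$
|\pi_k-u_{k+1}|\le2(1-z_k),\qquad|\pi_k+u_{k+1}|\le2(1+z_k).
$$

Give the two literals of variable $k$ the values $(1\pm z_k)/2$, and also require the values in each clause to sum to at least one.

By downward induction, $|u_k|\le1+2\delta_k$. The constraints on $\pi_k$ are the McCormick inequalities [11] for the product $z_ku_{k+1}$, and this product satisfies them. So $z=0$ and every satisfying assignment extend to feasible points.

Let $\Delta_k=1-|z_k|$, and let $s_k\in\{-1,1\}$ be a sign of $z_k$. We claim that, for both signs $\sigma$,

$$
\Big|F_k^\sigma(u_k)-|z_k+\sigma\kappa_k|-\delta_ks_ku_{k+1}-\delta_k^2F_{k+1}^\sigma(u_{k+1})\Big|\le\frac{76\,\delta_k\Delta_k}{\mu_k}. \tag{15}
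$$

*Case 1: $\Delta_k\le\mu_k/2$.* Here $s_k(z_k+\sigma\kappa_k)\ge\mu_k/2$, and hence $s_k(u_k+\sigma\kappa_k)\ge48\delta_k$. By Lemma 2(iii), the bracket with center $s_k$ is active. Thus

$$
F_k^\sigma(u_k)=|z_k+\sigma\kappa_k|+\delta_ks_ku_{k+1}+\delta_k^2F_{k+1}^\sigma\Big(u_{k+1}+\frac{z_k-s_k}{\delta_k}\Big).
$$

By Lipschitz continuity, the left side of (15) is at most $8\delta_k\Delta_k$.

*Case 2: $\Delta_k>\mu_k/2$.* By Lemma 2(i) and (ii), the left side is at most

$$
33\delta_k+2\delta_k+2\delta_k+16\delta_k^2\le38\delta_k,
$$

which proves (15) in this case too.

Since $\lambda\ge\lambda^*$, both values in (14) are at least $\mu_k^2$. Therefore $E_k(z_k)\ge\mu_k^2\Delta_k$. We also have $|\pi_k-s_ku_{k+1}|\le2\Delta_k$ and $78\delta_k/\mu_k\le\mu_k^2/2$. Combining these facts with (15) yields

$$
G_k^+(u_k)-\big(\gamma+\kappa_kz_k+\gamma\delta_k\pi_k\big)-\delta_k^2G_{k+1}^+(u_{k+1})\ge\tfrac12\mu_k^2\Delta_k, \tag{16}
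$$

with equality when $\Delta_k=0$.

Define the affine losses

$$
Q(z,u,\pi)=(u_0,1,0)-\Big[\frac{u_0}3+\tau\sum_{k<K}r_k^2\big(\kappa_kz_k+\gamma\delta_k\pi_k\big)\Big]e .
$$

By (9) and (10),

$$
H_\lambda(u_0,1,0)=\frac{u_0+1}3+\tau\big(G_0^+(u_0)+16\gamma\big).
$$

Multiply (16) by $\tau r_k^2$ and sum over $k<K$. The sum telescopes, and $u_K=0$. Hence there is a constant $v_0$ such that, on $\mathcal X$,

$$
H_\lambda(Q(z,u,\pi))\ge v_0+\frac\tau2\sum_{k<K}r_k^2\mu_k^2\Delta_k,
$$

with equality whenever $z\in\{-1,1\}^K$.

If the formula is satisfiable, the optimal value is $v_0$. Take $\varepsilon=\tau r_K^2/4$, which has $O(K^2)$ bits. Since $r_k\mu_k\ge r_K$, every $\varepsilon$-optimal solution then has $|z_k|\ge1/2$ for all $k$. Each clause contains a literal of value at least $1/3$, and that value must therefore be at least $3/4$. So the signs of $z$ satisfy the formula. We can thus decide satisfiability by computing an $\varepsilon$-optimal solution and testing its signs.

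**Part (iii).** By Lemma 3, the $2^K$ vectors $v^J$ have pairwise disjoint sets of minimizers over $\mathcal P$. Hence $\mathcal P$ has at least $2^K$ extreme points for every $K$, and Theorem 1 applies. $\square$

For $\lambda^*=1$, DFO over this set is NP-hard, whereas the Hurwicz model is tractable at every rational $\lambda<1$. Proposition 1 shows that no semialgebraic set other than a polytope admits such a black-box algorithm. Moreover, the objective of (1) is $2R$-Lipschitz in $\lambda$. The dependence on $1/(\lambda^*-\lambda)$ in (i) therefore cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion

Once optimism exceeds $1/2$, the Hurwicz model is MICP-R for the same ambiguity sets as DFO, and it inherits the query complexity of DFO up to an exponent logarithmic in the accuracy. That loss is unavoidable, and it is large enough to place the tractability threshold at any rational point of $(1/2,1]$. In particular, failing to be MICP-R does not make a Hurwicz model intractable.

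Our separating sets are built for the purpose and have exponentially or infinitely many faces. We do not know whether polytopes with polynomially many facets admit a similar separation. We have also not classified the asymmetric ambiguity sets that are tractable for $\lambda\le1/2$.
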